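\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathcal R}
\newcommand{\Ent}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\LC}{Cap}

\title{Fast Rates from Suboptimal Demonstrations\\ for Infinite Reward Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

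\begin{document}
\maketitle

\begin{abstract}
A learner sees contexts paired with the responses of an arbitrary demonstrator
and never sees a reward. It may return $k$ responses, of which the best is
scored. For finite reward classes, a second response is known to reduce the
number of demonstrations needed to match the demonstrator within $\eps$ from
order $1/\eps^2$ to order $1/\eps$. What should replace cardinality for infinite
classes was left open. We show that the usual dimensions of the reward class
suffice, however large the response space. For VC dimension or pseudo-dimension
$d$, two responses and $O((d\ln(1/\eps)+\ln(1/\delta))/\eps)$ demonstrations
are enough, and this is optimal in the worst case for every fixed $k\ge2$ and
$d\ge3$. For fat-shattering dimension $\alpha^{-p}$, the optimal error from $n$
demonstrations is $n^{-\min\{1,1/p\}}$ up to logarithms. Online, the optimal
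regret for Littlestone dimension $d\ge3$ is $\Theta(d+d\log_k(T/d))$ for all
$k\ge2$ and $T\ge d$. All these lower bounds hold for optimal demonstrators.
\end{abstract}

\tableofcontents

\section{Introduction}

Many questions have a large number of good answers, and a training set
typically shows just one answer to each question. Joshi et al.\ \cite{joshi}
model this by an unknown reward function $r$ in a known class $\R$. The learner
observes demonstrations $(x,y)$ and must earn nearly as much reward as the
demonstrator. It observes no rewards, and the demonstrator's policy need not
belong to any simple class. When $\R$ is finite, about $\ln|\R|/\eps$
demonstrations suffice if the demonstrator is optimal, and about
$\ln|\R|/\eps^2$ suffice in general.

Systems that generate answers often return several candidates. Under the
\emph{pass@$k$} criterion, a list of $k$ responses earns the reward of its best
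member. This changes how costly a suboptimal demonstrator is.

\paragraph{Motivating example 1.}
Take one context, two responses, and the rewards $\one\{y=1\}$ and
$\one\{y=2\}$. Suppose the demonstrator answers $1$ with unknown probability
$p$. A single-response policy is within $\eps$ of the demonstrator under both
rewards only if it answers $1$ with probability $p\pm\eps$. Finding such a
policy takes $\Omega(1/\eps^2)$ demonstrations. With two responses there is
nothing to estimate.

Chakraborty and Ma \cite{cm} proved that the benefit extends to every finite
reward class: any $k\ge2$ gives sample complexity of order $1/\eps$, whatever
the quality of the demonstrator. They point out that infinite classes need a
complexity measure other than cardinality, and they leave open the extension of
such measures to pass@$k$ with suboptimal demonstrations. This is the problem we
address.

One would like to replace $\R$ by a finite cover. A cover built from the
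demonstrations, however, is accurate only on responses like those of the
demonstrator, and the learner is scored on responses of its own choosing. One
might instead convert an online learner into a statistical one. That route is
closed even for very simple classes.

\paragraph{Motivating example 2.}
We adapt a construction of Li, Raman, and Tewari \cite{lrt}. Contexts are
positive integers, and responses are finite strings over $\{1,\dots,2k\}$. Each
infinite string $u$ defines the reward
\[
 r_u(t,y)=\one\{y=(u_1,\dots,u_t)\}.
\]
If one reward accepts two pairs, then every reward that accepts the longer
string also accepts the shorter. The class therefore has VC dimension one. Now
draw $u$ uniformly and present the contexts $1,2,\dots$ in order, with correct
demonstrations. Each list of $k$ responses misses with probability at least
$1/2$, so every online learner has linear regret.

We show that the fast statistical rate nevertheless holds for every VC class.

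\subsection{Main contributions}

\begin{itemize}
\item \textbf{Fast statistical rates.}
We bound the error of a two-response learner by $1/n$ times an integral of the
empirical entropy of $\R$. The size of the response space does not appear.

\begin{theorem*}[Informal]
If $\R$ has VC dimension or pseudo-dimension $d$, then
$O((d\ln(1/\eps)+\ln(1/\delta))/\eps)$ demonstrations suffice to match any
demonstrator within $\eps$ using two responses. If its fat-shattering dimension
at scale $\alpha$ is $O(\alpha^{-p})$, then
$\widetilde O(\eps^{-\max\{1,p\}})$ suffice.
\end{theorem*}

\item \textbf{Fast online rates.}
Sequential dimensions play the same role against adversarial demonstrations.

\begin{theorem*}[Informal]
For binary rewards of Littlestone dimension $d$ and every $k\ge2$, a
deterministic learner has regret $O(d+d\log_k(T/d))$. For sequential
fat-shattering dimension $O(\alpha^{-p})$ with $p>1$, a randomized two-response
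learner has regret $O(T^{1-1/p})$.
\end{theorem*}

\item \textbf{Matching lower bounds.}
Both online bounds are optimal up to constants. The VC bound is optimal up to
constants for each fixed $k$, and the fat-shattering bound is optimal up to
logarithms. The lower bounds use optimal demonstrators. Thus, at these rates,
a second response removes the worst-case cost of suboptimal demonstrations.
\end{itemize}

\subsection{Related work}

\paragraph{Learning from demonstrations.}
Matching a demonstrator under an unknown reward is the goal of apprenticeship
learning \cite{an,ss}. The model used here and its pass@$k$ version are from
\cite{joshi}. The closest result is that of Chakraborty and Ma \cite{cm}, whose
learner keeps weights on a finite class and selects responses by weighted
coverage. Dewasurendra \cite{dew} treats continuous reward classes with optimal
demonstrations by hedging over all accuracy scales at once. We use that idea
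too, with experts that compare a list with a demonstration.

\paragraph{Multiple correct answers.}
Pour, Mansouri, and Ben-David \cite{pmb} characterize realizable online
learning with multiple correct answers by variants of the Littlestone
dimension. Hanneke et al.\ \cite{hmpsw} study PAC learning under several forms
of feedback. They show that no parameter with finite witnesses characterizes
learnability when the number of correct labels is unbounded. In both works the
learner returns one answer.

\paragraph{Language generation.}
Kleinberg, Peale, and Reingold \cite{kpr} connect learning from demonstrations
with mistake-bounded generation. For one output per round and Littlestone
dimension $d$, Li, Raman, and Tewari \cite{lrt} prove a sharp realizable bound
of order $d\log(1+T/d)$ and an agnostic bound of order
$\sqrt{dT\log(1+T/d)}$. Our deterministic online learner uses their weighted
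leaf capacity and extends their one-round inequality to lists.

\paragraph{Other tools.}
Answering an opponent's mixed strategy with independent samples from it is the
argument behind stable lotteries in committee selection \cite{cjmw}. We pass
from leave-one-out guarantees \cite{hlw} to high-probability bounds by the
method of Aden-Ali et al.\ \cite{acsz}. Our online experts follow
\cite{bpss,rst}.

\section{Preliminaries}

\subsection{Reward classes and learning protocols}

Let $\X$ and $\Y$ be nonempty countable sets of contexts and responses, and let
$\R\subseteq[0,1]^{\X\times\Y}$ be nonempty and known to the learner. The
\emph{shortfall} of a list $S\in\Y^k$ against a demonstration $(x,y)$ is
\[
 g_r(x,S,y):=r(x,y)-\max_{a\in S}r(x,a).
\]
It may be negative. A demonstration is \emph{optimal} for $r$ if $y$ maximizes
$r(x,\cdot)$. We write $v^+=\max\{v,0\}$, $v^-=\max\{-v,0\}$, and
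$[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive universal
constants that may change from line to line.

\begin{definition}[Statistical learning]
The learner receives $n$ independent demonstrations from an unknown
distribution $P$ on $\X\times\Y$. It returns a policy $\pi$ that maps each
context to a distribution on $\Y^k$. The \emph{gap} of $\pi$ under $r$ is
\[
 \Gap_r(\pi):=\E_{(x,y)\sim P,\ S\sim\pi(x)}\,g_r(x,S,y).
\]
The \emph{sample complexity} is the least $n$ for which some learner satisfies
$\Pr(\Gap_r(\pi)\le\eps)\ge1-\delta$ for every $P$ and every $r\in\R$.
\end{definition}

\begin{definition}[Online learning]
In round $t\le T$, an adversary chooses $(x_t,y_t)$ based on the earlier
rounds. The learner sees $x_t$, outputs $S_t\in\Y^k$, and then sees $y_t$. It
knows $T$. Its \emph{regret} is
$\Reg_T:=\sup_{r\in\R}\sum_{t=1}^Tg_r(x_t,S_t,y_t)$.
\end{definition}

When $r$ is fixed, we abbreviate $g_t=g_r(x_t,S_t,y_t)$. Upper bounds for two
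responses apply to all $k\ge2$, since a list may repeat a response.

\subsection{Complexity measures}

Let $N(\alpha,n)$ be the least integer with the following property. For any $n$
points of $\X\times\Y$, some subset of $\R$ of at most this size approximates
every $r\in\R$ within $\alpha$ on all $n$ points.

\begin{definition}[Truncated entropy integral]
$\displaystyle\Ent_n(\R):=\int_0^1\min\{n,\ln N(\alpha,n)\}\,d\alpha.$
\end{definition}

Points $z_1,\dots,z_d$ are $\alpha$-shattered if there are levels $v_i$ such
that each $\sigma\in\{\pm1\}^d$ has an $r\in\R$ with
$\sigma_i(r(z_i)-v_i)\ge\alpha/2$ for all $i$. The supremum of such $d$ is
$\fat_\alpha(\R)$. Allowing $z_i$ and $v_i$ to depend on
$\sigma_1,\dots,\sigma_{i-1}$ defines $\sfat_\alpha(\R)\ge\fat_\alpha(\R)$. We
set $\sfat_\alpha(\varnothing)=-1$. For binary rewards and $0<\alpha\le1$,
these are the VC dimension and the Littlestone dimension $\Ldim(\R)$. The
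pseudo-dimension of $\R$ is the VC dimension of the functions
$(z,v)\mapsto\one\{r(z)\ge v\}$. For binary rewards it equals the VC dimension.

\section{Statistical Learning from Suboptimal Demonstrations}
\label{sec:stat}

\subsection{An entropy bound}

\begin{theorem}\label{thm:stat}
For every $\R$, $n\ge1$, and $\delta\in(0,1)$, there is a learner with $k=2$
such that, for every $P$ and every $r\in\R$, with probability at least
$1-\delta$,
\[
 \Gap_r(\pi)\le C\,\frac{\Ent_n(\R)+\ln(2/\delta)}{n}.
\]
\end{theorem}

The learner builds covers of $\R$ from half of its sample. Given further
contexts, it considers only those assignments of responses on which every
reward is well approximated by its representative at all but a few contexts.
This condition can be checked without knowing $r$. The demonstrator's own
assignment satisfies it with high probability, so the learner and the
demonstrator choose from the same set of assignments. The resulting game is
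symmetric, and symmetry is all that the two-response argument needs. The proof
is in Appendix~\ref{app:stat}.

\subsection{Rates for standard classes}

\begin{corollary}\label{cor:stat}
Let $k\ge2$, $d\ge1$, and $\eps,\delta\in(0,1/2]$.
\begin{enumerate}
\item If $\R$ has pseudo-dimension at most $d$, its sample complexity is at
most $C(d\ln(1/\eps)+\ln(1/\delta))/\eps$.
\item If $\R$ lies in a $d$-dimensional linear space of functions, its sample
complexity is at most $C(d+\ln(1/\delta))/\eps$.
\item For every $\R$, the gap in Theorem~\ref{thm:stat} is at most
\[
 \frac Cn\left[\ln^2(2n)\left(1+\int_0^1\min\{n,\fat_\alpha(\R)\}\,d\alpha\right)
 +\ln\frac1\delta\right].
\]
This is $\widetilde O(n^{-\min\{1,1/p\}})$ when $\fat_\alpha(\R)=O(\alpha^{-p})$.
\end{enumerate}
\end{corollary}

\section{Online Learning from Suboptimal Demonstrations}
\label{sec:online}

\subsection{Binary rewards}

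For binary rewards the learner can be deterministic, and longer lists improve
the bound.

\begin{theorem}\label{thm:binary}
Let $\R$ be binary with $\Ldim(\R)\le d$, let $k\ge2$, and put
$\Phi:=\min\bigl\{|\R|,\ \sum_{i\le d}\binom{(k+1)T}{i}\bigr\}$.
Some deterministic learner guarantees, on every sequence and for every
$r\in\R$,
\[
 \sum_{t=1}^Tg_t^+\le\frac45\sum_{t=1}^Tg_t^-+\frac{\ln\Phi}{\ln(1+k/4)}.
\]
In particular, $\Reg_T\le Cd\,(1+\log_k(T/d))$ for $T\ge d\ge1$.
\end{theorem}

The improvement with $k$ carries over to statistical learning in two cases.

\begin{corollary}\label{cor:largek}
Let $\R$ be binary, $k\ge2$, and $n\ge d\ge1$. There is a learner whose gap,
for every $P$ and $r\in\R$, is at most $C(d+d\log_kQ+\ln(2/\delta))/n$ with
probability at least $1-\delta$, where
\begin{enumerate}
\item $Q=n/d$ if $\Ldim(\R)\le d$;
\item $Q=n|\Y|/d$ if $\R$ has VC dimension at most $d$ and $\Y$ is finite.
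\end{enumerate}
\end{corollary}

\subsection{Real-valued rewards}

\begin{theorem}\label{thm:real}
Put $s(\alpha):=\min\{T,\sfat_\alpha(\R)\}$. Some randomized learner with $k=2$
guarantees, with probability at least $1-\delta$,
\[
 \Reg_T\le C\left(\int_0^1s(\alpha)\ln\frac{eT}{s(\alpha)}\,d\alpha
 +\ln\frac2\delta\right),
\]
where the integrand is zero when $s(\alpha)=0$. If
$\sfat_\alpha(\R)\le\alpha^{-p}$ with $p>1$, the integral is $O_p(T^{1-1/p})$.
\end{theorem}

Appendix~\ref{app:online} proves the results of this section.

\section{Sharpness of the Bounds}
\label{sec:lower}

The same constructions give statistical and online lower bounds.

\begin{definition}
A class is \emph{$(n,\Lambda)$-hard} for $k$ responses if both statements below
hold, with demonstrations that are all optimal for some $r\in\R$.
\begin{enumerate}
\item Every randomized online learner has $\E\Reg_n\ge\Lambda/2$ on some fixed
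sequence.
\item Every statistical learner using $n$ demonstrations has
$\Gap_r(\pi)>\Lambda/(16n)$ with probability at least $1/7$, for some $P$ and
$r$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $n\ge1$.
\begin{enumerate}
\item For every nonzero nonincreasing $s:(0,1]\to\{0,1,2,\dots\}$, some finite
class with $\sfat_\alpha(\R)\le s(\alpha)$ for all $\alpha$ is
$(n,\Lambda)$-hard with $\Lambda=\frac12\int_0^1\min\{n,s(\alpha)\}\,d\alpha$.
\item For $3\le d\le n$, some finite binary class with $\Ldim(\R)\le d$ and
$|\Y|\le16k$ is $(n,\Lambda)$-hard with $\Lambda\ge cd\,(1+\log_k(n/d))$.
\end{enumerate}
\end{theorem}

The first part matches Corollary~\ref{cor:stat}(3) up to logarithms, and it
matches the rate $T^{1-1/p}$ of Theorem~\ref{thm:real}. The second matches
Theorem~\ref{thm:binary} and Corollary~\ref{cor:largek}(1) for every $k$. It
also matches Corollary~\ref{cor:largek}(2) for classes with at most polynomially
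many responses in $kn/d$. For arbitrary response spaces it gives the following.

\begin{corollary}\label{cor:sharp}
Fix $k\ge2$. For $d\ge3$, $\eps\le c$, and $\delta\le1/8$, the largest sample
complexity of a binary class of VC dimension at most $d$ is
\[
 \Theta\left(\frac{d\ln(1/\eps)+\ln(1/\delta)}{\eps}\right).
\]
This holds whether or not the demonstrator is assumed to be optimal.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}

The advantage of a second response does not depend on the reward class being
finite, or on its being learnable online. The standard dimensions of the reward
class determine the worst-case rates, and these are the same for arbitrary and
optimal demonstrators.

Several limits remain. Our dimensions are sufficient and sharp in the worst
case, but they are not necessary for each class: any class with $|\Y|\le k$ is
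trivial. For VC classes with very large response spaces and growing $k$, our
bounds differ by a factor of at most $O(\log k)$. The statistical guarantees
hold for each reward fixed before sampling, and we do not know whether
Theorem~\ref{thm:stat} can hold for all rewards simultaneously. Finally, the
learners are not computationally efficient.

\appendix

\section{Proofs for Section~\ref{sec:stat}}
\label{app:stat}

\subsection{Two responses against one}

An \emph{expert} $e$ has a margin $\alpha_e>0$ and, in each round, a function
$f_e:\X\times\Y\to[0,1]$ with finite range. For this expert, a round $(x,S,y)$
is a \emph{loss} if $g_{f_e}(x,S,y)>\alpha_e$ and a \emph{win} if
$g_{f_e}(x,S,y)<-\alpha_e$. Its weight will be multiplied by
\[
 \phi_e(x,S,y):=\begin{cases}3/2&\text{on a loss},\\ 3/4&\text{on a win},\\
 1&\text{otherwise}.\end{cases}
\]
Note that $\ln(4/3)/\ln(3/2)<0.71$. The next lemma keeps the expected total
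weight from growing. It matters that the set $K$ in it is arbitrary.

\begin{lemma}\label{lem:pair}
Fix contexts $x_1,\dots,x_m$, nonempty sets $I\subseteq[m]$ and
$K\subseteq\Y^m$, and finitely many experts with weights $w_e\ge0$. There is a
finitely supported distribution of $(a,a')\in K^2$ such that, for every
$y\in K$,
\[
 \E\left[\frac1{|I|}\sum_{i\in I}\sum_ew_e\,
 \phi_e\bigl(x_i,(a_i,a_i'),y_i\bigr)\right]\le\sum_ew_e .
\]
\end{lemma}

\begin{proof}
The payoff depends on a member $a$ of $K$ only through the array
$(f_e(x_i,a_i))_{e,i}$, which has finitely many possible values. Keeping one
representative for each value gives a finite zero-sum game. By the minimax
theorem, it suffices to answer each distribution $\nu$ of $y$. We draw $a$ and
$a'$ independently from $\nu$.

Fix $e$ and $i$. The three responses $a_i,a_i',y_i$ are exchangeable, so we may
average over which of them is the demonstration. If one choice gives a loss,
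that response exceeds both others by more than $\alpha_e$ under $f_e$. The
other two choices then give wins, and the average factor is
$(3/2+3/4+3/4)/3=1$. If no choice gives a loss, all three factors are at most
one.
\end{proof}

\subsection{Combining scales}

Put $\rho=49/50$, $\alpha_j=\rho^j$, and $\Delta_j=\alpha_j-\alpha_{j+1}$. For
every nonincreasing $\psi:(0,1]\to[0,\infty)$ and every $\kappa\ge1$,
\begin{equation}\label{eq:integral}
 \sum_{j\ge1}\Delta_j\psi(\alpha_j/\kappa)
 \le\int_0^1\psi(\alpha/\kappa)\,d\alpha\le\kappa\int_0^1\psi(\alpha)\,d\alpha.
\end{equation}
Also $\sum_{j\ge1}\Delta_j\le1$ and $\sum_{j\ge1}j\Delta_j\le C$.

Fix a reward $r$. An expert with margin $\alpha_j$ is \emph{inaccurate} in a
round if its function differs from $r$ by more than $\alpha_j/100$ at the
demonstration or at one of the learner's responses.

\begin{lemma}\label{lem:scales}
Consider a run of at most $n$ rounds and numbers $b_j\in[0,\infty]$, $j\ge1$.
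Suppose that, whenever $b_j$ is finite, some expert with margin $\alpha_j$ has
$\ell_j$ losses, $u_j$ wins, and $q_j$ inaccurate rounds, where
$\ell_j-0.71u_j+2q_j\le b_j$. Then
\[
 \sum_tg_t^+\le\frac45\sum_tg_t^-+2\sum_{j\ge1}\Delta_j\min\{n,b_j\}.
\]
If the hypothesis holds in expectation, so does the conclusion.
\end{lemma}

\begin{proof}
Let $G_j^+=|\{t:g_t>\alpha_{j-1}\}|$ and $G_j^-=|\{t:g_t<-\alpha_{j+1}\}|$. In
an accurate round the expert's shortfall is within $\alpha_j/50$ of $g_t$. We
have $\alpha_{j-1}-\alpha_j/50>\alpha_j$ and
$\alpha_j-\alpha_j/50=\alpha_{j+1}$. Hence $G_j^+\le\ell_j+q_j$ and
$u_j\le G_j^-+q_j$. Since also $G_j^+\le n$, every $j\ge1$ satisfies
\begin{equation}\label{eq:scale}
 G_j^+-0.71\,G_j^-\le\min\{n,b_j\}.
\end{equation}
For $v\in[0,1]$, telescoping gives
\[
 \sum_{j\ge1}\Delta_j\one\{v>\alpha_{j-1}\}\ge\rho^2v,
 \qquad
 \sum_{j\ge1}\Delta_j\one\{v>\alpha_{j+1}\}\le v/\rho .
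\]
Multiply \eqref{eq:scale} by $\Delta_j/\rho^2$ and sum. The claim follows from
$0.71/\rho^3<4/5$ and $1/\rho^2<2$. Under the hypothesis in expectation,
\eqref{eq:scale} holds in expectation and the same summation applies.
\end{proof}

\subsection{From random order to high probability}

A \emph{random-order learner} acts on demonstrations
$(x_1,y_1),\dots,(x_m,y_m)$ as follows. It first receives all $m$ contexts. Put
$h=\lceil m/2\rceil$. Distinct indices $i_1,\dots,i_h$ are drawn uniformly,
independently of its internal randomness. In round $t\le h$, it is told $i_t$,
outputs a list for $x_{i_t}$, and then sees $y_{i_t}$.

The next lemma adapts the averaging method of \cite{acsz} to signed shortfalls.

\begin{lemma}\label{lem:convert}
Let $\mathcal A$ be a family of demonstration sequences that is closed under
permutations and subsequences, and let $\Gamma\ge0$. Suppose a random-order
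learner satisfies
\begin{equation}\label{eq:ro}
 \E\sum_{t\le h}g_t^+\le\frac45\,\E\sum_{t\le h}g_t^-+\Gamma
\end{equation}
for all $r\in\R$ and all sequences in $\mathcal A$ of length at most $n$. Then
there is a statistical learner using $n$ demonstrations with the following
property. For every $P$ and $r\in\R$, with probability at least $1-4\delta$,
either its sample is outside $\mathcal A$ or
$\Gap_r(\pi)\le C(\Gamma+\ln(1/\delta))/n$.
\end{lemma}

\begin{proof}
Given a sequence $U$ of $m-1$ demonstrations, define a policy $\pi_U$ as
follows. On context $x$, add $x$ as an unlabeled item and shuffle the $m$ items
uniformly. Draw $i_1,\dots,i_h$ conditionally on the new item being among them.
Run the random-order learner until it reaches that item, and return its list.
The missing response is never needed, and $\pi_U$ does not depend on the order
of $U$.

Fix $r$, and for $z=(x,y)$ put $L^\pm(U,z)=\E_{S\sim\pi_U(x)}g_r(x,S,y)^\pm$.
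Consider a run on a uniformly shuffled copy of $Z=(z_1,\dots,z_m)$. Item $i$ is
visited with probability $h/m$. Given that it is visited, its list has law
$\pi_{Z_{-i}}(x_i)$, where $Z_{-i}$ omits item $i$. Therefore
\begin{equation}\label{eq:loo}
 \frac1m\sum_{i=1}^mL^\pm(Z_{-i},z_i)=\frac1h\,\E\sum_{t\le h}g_t^\pm .
\end{equation}

Given the sample $z_1,\dots,z_n$, return the uniform mixture $\pi$ of the
policies $\pi_{(z_1,\dots,z_{m-1})}$ with $n/2<m\le n$. Sums over $m$ below use
this range. Let $X_m^\pm=L^\pm((z_1,\dots,z_{m-1}),z_m)\in[0,1]$. We use two
conditional means of these variables.

The first is $D_m^\pm=\E[X_m^\pm\mid z_1,\dots,z_{m-1}]$. The gap of $\pi$ is
the average of $D_m^+-D_m^-$.

For the second, let $\mathcal G_m$ be generated by the multiset
$\{z_1,\dots,z_m\}$ and by $z_{m+1},\dots,z_n$. These $\sigma$-fields grow as
$m$ decreases, and $X_m^\pm$ is $\mathcal G_{m-1}$-measurable. By
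exchangeability, $\widehat D_m^\pm=\E[X_m^\pm\mid\mathcal G_m]$ is the left side
of \eqref{eq:loo} for $Z=(z_1,\dots,z_m)$. If the sample is in $\mathcal A$,
then \eqref{eq:ro} and $\sum_m2/m\le2$ give
\begin{equation}\label{eq:hat}
 \sum_m\widehat D_m^+\le\frac45\sum_m\widehat D_m^-+2\Gamma .
\end{equation}

Let $X_m$ be any adapted $[0,1]$-valued sequence with conditional means
$\mu_m$. By convexity, the conditional mean of $e^{\lambda X_m}$ is at most
$\exp((e^\lambda-1)\mu_m)$. Markov's inequality with $\lambda=\pm1/20$ shows
that each of
\[
 \sum_m X_m\le1.05\sum_m\mu_m+21\ln\frac1\delta,
 \qquad
 \sum_m\mu_m\le1.05\sum_m X_m+21\ln\frac1\delta
\]
holds with probability at least $1-\delta$. Using one such inequality for each
sign and each filtration, we obtain, with probability at least $1-4\delta$,
\[
 \sum_mD_m^+\le1.05^2\sum_m\widehat D_m^++C\ln\frac1\delta,
 \qquad
 \sum_m\widehat D_m^-\le1.05^2\sum_mD_m^-+C\ln\frac1\delta .
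\]
Combine these with \eqref{eq:hat}. Since $1.05^4\cdot4/5<1$, we get
$\sum_m(D_m^+-D_m^-)\le C(\Gamma+\ln(1/\delta))$. The sum has at least $n/2$
terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\paragraph{Proof idea.}
We define a family of admissible sequences from the first half of the sample
and show that it contains the second half. We then apply Lemma~\ref{lem:pair}
to the admissible assignments. An admissible assignment has few exceptional
positions for each reward, so the next random index is unlikely to be one of
them.

\begin{proof}
Gaps are at most one and $\Ent_n$ is nondecreasing in $n$. It therefore suffices
to use $2n$ demonstrations, to allow failure probability $5\delta<1$, and to
prove the bound $C(\Ent_{2n}(\R)+\ln(1/\delta))/n$. Call the two halves of the
sample $Z^1$ and $Z^2$. Choose $J\ge1$ with $\alpha_J\le1/n$, and put
\[
 \gamma_j=\frac{\alpha_j}{600},\qquad N_j=N(\gamma_j,2n),\qquad
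 B_j=\log_2\frac{2^jN_j^2}{\delta}\qquad(j\in[J]).
\]

\medskip\noindent\emph{Admissible sequences.}
For each $j\in[J]$, choose a $\gamma_j$-cover of $\R$ on $Z^1$ consisting of at
most $N_j$ members of $\R$. Assign to each $r\in\R$ a member $r_j$ of this cover
that is within $\gamma_j$ of $r$ on $Z^1$. These choices depend only on $Z^1$.
Let $f_{r,j}=\gamma_j\lfloor r_j/\gamma_j\rfloor$ and
$F_j=\{f_{r,j}:r\in\R\}$. Then $|F_j|\le N_j$, and each member of $F_j$ has
finite range.

Call $z\in\X\times\Y$ \emph{$(r,j)$-exceptional} if
$|r(z)-f_{r,j}(z)|>6\gamma_j=\alpha_j/100$. Call a sequence \emph{admissible}
if, for every $r\in\R$ and $j\in[J]$, at most $B_j$ of its entries are
$(r,j)$-exceptional. Admissibility is preserved by permutations and
subsequences.

\medskip\noindent\emph{The second half is admissible.}
Fix $2n$ points and split their positions uniformly into $Z^1$ and $Z^2$. For
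each $j$, fix before the split a $\gamma_j$-cover of $\R$ on all $2n$ points,
of size at most $N_j$. Suppose $Z^2$ has more than $B_j$ entries that are
$(r,j)$-exceptional. Let $v$ and $v'$ approximate $r$ and $r_j$ in the fixed
cover. On $Z^1$ we have $|v-v'|\le3\gamma_j$. At an exceptional point we have
$|r-r_j|>5\gamma_j$, and hence $|v-v'|>3\gamma_j$. So the set of positions
where $|v-v'|>3\gamma_j$ has more than $B_j$ elements and lies entirely in
$Z^2$.

For a fixed pair $(v,v')$, this has probability at most $2^{-B_j}$. A union
bound over pairs and scales shows that $Z^2$ is admissible except with
probability $\sum_jN_j^22^{-B_j}\le\delta$.

\medskip\noindent\emph{A random-order learner.}
Fix $Z^1$. Given contexts $x_1,\dots,x_m$ with $m\le n$, let
\[
 K=\bigl\{a\in\Y^m:((x_i,a_i))_{i\in[m]}\text{ is admissible}\bigr\}.
\]
If $K$ is empty, the learner outputs arbitrary lists. Otherwise it creates an
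expert for each $j\in[J]$ and $f\in F_j$, with function $f$, margin $\alpha_j$,
and initial weight $2^{-j}/|F_j|$. In round $t$, let $I_t$ be the set of
unvisited indices. Before looking at $i_t$, the learner draws $(a,a')$ from the
distribution of Lemma~\ref{lem:pair} for $I_t$, $K$, and the current weights.
It outputs $(a_{i_t},a'_{i_t})$. After seeing $y_{i_t}$, it multiplies each
weight by $\phi_e$.

Suppose the demonstrations are admissible, so that $y\in K$. The index $i_t$ is
uniform on $I_t$ given the past and $(a,a')$. By Lemma~\ref{lem:pair}, the
total weight is a supermartingale, and it starts at a value of at most one.

Fix $r$ and $j\in[J]$, and consider the expert $(j,f_{r,j})$. Its final weight
is $2^{-j}|F_j|^{-1}(3/2)^{\ell_j}(3/4)^{u_j}$ and has mean at most one.
Jensen's inequality gives
\[
 \E[\ell_j-0.71u_j]\le\frac{\ln(2^j|F_j|)}{\ln(3/2)}\le2B_j .
\]
In each round, each of $a$, $a'$, and $y$ has at most $B_j$ exceptional
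positions for $(r,j)$. Also $|I_t|\ge m-h+1\ge h$. The expert is therefore
inaccurate with conditional probability at most $3B_j/h$, and $\E q_j\le3B_j$.

Apply Lemma~\ref{lem:scales} in expectation, with $b_j=8B_j$ for $j\le J$ and
$b_j=\infty$ for $j>J$. It gives \eqref{eq:ro} with
\[
 \Gamma=2\sum_{j\le J}\Delta_j\min\{n,8B_j\}+2n\alpha_{J+1}
 \le C\left(\Ent_{2n}(\R)+\ln\frac1\delta\right),
\]
where the inequality uses \eqref{eq:integral} with $\kappa=600$.

Finally, apply Lemma~\ref{lem:convert} to $Z^2$, conditionally on $Z^1$, with
$\mathcal A$ the family of admissible sequences. The total failure probability
is at most $5\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
(1) Compare rewards on $n\ge d$ points with the thresholds
$\alpha,2\alpha,\dots,\lfloor1/\alpha\rfloor\alpha$. Rewards with the same
pattern are within $\alpha$ on these points. The Sauer--Shelah lemma gives
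$N(\alpha,n)\le(en/(\alpha d))^d$, so $\Ent_n(\R)\le d\ln(e^2n/d)$. Now solve
the bound of Theorem~\ref{thm:stat} for $n$.

(2) A volume argument in the supremum norm gives $N(\alpha,n)\le(3/\alpha)^d$,
so $\Ent_n(\R)\le d\ln(3e)$.

(3) The covering bound of Alon et al.\ \cite{abch} implies
$\ln N(\alpha,n)\le C(1+\fat_{\alpha/C}(\R))\ln^2(2n/\alpha)$. Apply it for
$\alpha\ge1/n$ and change variables. The range $\alpha<1/n$ contributes at most
one to $\Ent_n(\R)$.
\end{proof}

\section{Proofs for Section~\ref{sec:online}}
\label{app:online}

\subsection{Proof of Theorem~\ref{thm:binary}}

We recall the weighted leaf capacity of \cite{lrt}. For $V\subseteq\R$ and a
weight function $w:\R\to[0,\infty)$ with finite range, let $\LC_0(V,w)$ be the
largest weight in $V$, or zero if $V$ is empty. Define
\[
 \LC_n(V,w)=\max_{z\in\X\times\Y}\ \sum_{b\in\{0,1\}}
 \LC_{n-1}(\{r\in V:r(z)=b\},w).
\]
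For fixed $n$ and $w$ the capacity takes finitely many values, so all maxima
are attained. By induction, it is monotone and subadditive in $V$ and
positively homogeneous in $w$. Subadditivity makes it nondecreasing in $n$.

Applying the recursion $s$ times and then subadditivity gives a
\emph{splitting rule}. If a partition $(V_i)$ of $V$ is determined by the
labels of $s\le n$ points, then $\LC_n(V,w)\ge\sum_i\LC_{n-s}(V_i,w)$.

With unit weights, the capacity counts the nonempty leaves of a decision tree,
so it is at most $|\R|$. The sequential Sauer--Shelah lemma
\cite{bhaskar,lrt} states that $\LC_n(\R,1)\le\sum_{i\le d}\binom ni$ when
$\Ldim(\R)\le d$.

\begin{proof}
Start with unit weights and depth $(k+1)T$. Consider a round with context $x$,
weights $w$, and remaining depth $n$. Put $V_0=\R$. For $j=1,\dots,k$, choose
$a_j$ to maximize
\[
 a\longmapsto\LC_{n-j}(\{r\in V_{j-1}:r(x,a)=1\},w),
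\]
and put $V_j=\{r\in V_{j-1}:r(x,a_j)=0\}$. Output $(a_1,\dots,a_k)$.

Let $y$ be the demonstration. Let $\R_{bb'}$ be the set of rewards with
$\max_jr(x,a_j)=b$ and $r(x,y)=b'$, and put
$c_{bb'}=\LC_{n-k-1}(\R_{bb'},w)$. The splitting rule gives
\begin{equation}\label{eq:cap1}
 \LC_n(\R,w)\ge c_{00}+c_{01}+c_{10}+c_{11}.
\end{equation}
Next, split successively on $a_1,\dots,a_k$ and compare each $a_j$ with $y$.
This gives
\[
 \LC_n(\R,w)\ge\sum_{j=1}^k\LC_{n-j}(\{r\in V_{j-1}:r(x,y)=1\},w)
 +\LC_{n-k}(V_k,w).
\]
The term $j=1$ is at least $c_{01}+c_{11}$, by splitting on the $k$ responses.
Each term with $j\ge2$ is at least $c_{01}$, by monotonicity. The last term is
at least $c_{00}+c_{01}$, by splitting on $y$. Hence
\begin{equation}\label{eq:cap2}
 \LC_n(\R,w)\ge c_{00}+(k+1)c_{01}+c_{11}.
\end{equation}

Form $w'$ by multiplying $w$ by $1+k/4$ on $\R_{01}$ and by $3/4$ on $\R_{10}$.
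Then
\[
 \LC_{n-k-1}(\R,w')\le c_{00}+\left(1+\frac k4\right)c_{01}+\frac34c_{10}+c_{11}
 \le\LC_n(\R,w).
\]
The first inequality uses subadditivity and homogeneity. The second is $3/4$
of \eqref{eq:cap1} plus $1/4$ of \eqref{eq:cap2}. Continue with weights $w'$ and
depth $n-k-1$.

After $T$ rounds the depth is zero, so every $r$ satisfies
\[
 (1+k/4)^{\sum_tg_t^+}(3/4)^{\sum_tg_t^-}\le\LC_{(k+1)T}(\R,1)\le\Phi .
\]
Take logarithms and use $\ln(4/3)/\ln(1+k/4)<4/5$. The regret bound follows
from $\Phi\le(e(k+1)T/d)^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largek}]
Run the learner of Theorem~\ref{thm:binary} as a random-order learner with
horizon $h\le n$. In case (1), $\Phi\le(e(k+1)n/d)^d$. In case (2), first
restrict $\R$ to $\{x_1,\dots,x_m\}\times\Y$. The Sauer--Shelah lemma then gives
$\Phi\le(en|\Y|/d)^d$. In both cases \eqref{eq:ro} holds on all sequences with
$\Gamma\le C(d+d\log_kQ)$. Apply Lemma~\ref{lem:convert}.
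\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

\begin{proof}
Choose $J\ge1$ with $\alpha_J\le1/T$. Put $\gamma_j=\alpha_j/100$ and
$d_j=\sfat_{\gamma_j}(\R)$. Call $j$ \emph{active} if $j\in[J]$ and $d_j\le T$.

Fix an active $j$ and write $\gamma=\gamma_j$. For nonempty $V\subseteq\R$, let
$f_V(z)$ be the largest multiple $v$ of $\gamma$ such that
\[
 \sfat_\gamma(\{r\in V:r(z)\ge v\})=\sfat_\gamma(V).
\]
The value $v=0$ qualifies, and no $v>1$ does. Both classes
\[
 V_z^+=\{r\in V:r(z)\ge f_V(z)+\gamma\},\qquad
 V_z^-=\{r\in V:r(z)\le f_V(z)-\gamma\}
\]
have smaller dimension than $V$. For $V_z^+$ this follows from maximality. If
$V_z^-$ had full dimension, we could join trees for $V_z^-$ and
$\{r\in V:r(z)\ge f_V(z)\}$ below the root $z$, with level $f_V(z)-\gamma/2$.
That would give a deeper tree shattered by $V$. Put $f_\varnothing=0$.

An expert at scale $j$ is a schedule. It names at most $d_j$ rounds and, for
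each, a sign and one of the round's three responses (the learner's two or the
demonstration). It starts with $V=\R$ and uses the function $f_V$ and the margin
$\alpha_j$. After a named round, it replaces $V$ by $V_z^\pm$ for the named
point $z$ and sign. The number $M_j$ of schedules is at most
$(6eT/d_j)^{d_j}$, read as one if $d_j=0$.

For every run and every $r$, some schedule updates exactly in the rounds where
it is inaccurate, using a point of inaccuracy and the sign that keeps $r$ in
$V$. Indeed, each such update lowers the dimension of a nonempty class, so at
most $d_j$ are needed. This expert has $q_j\le d_j$.

Give each expert at each active scale $j$ the initial weight $2^{-j}/M_j$. In
every round, play according to Lemma~\ref{lem:pair} with $m=1$ and $K=\Y$, and
multiply the weights by $\phi_e$. The total weight is a nonnegative
supermartingale with initial value at most one. With probability at least
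$1-\delta$, its final value is at most $1/\delta$. On this event, all experts
satisfy
\[
 \ell_j-0.71u_j\le\frac{\ln(2^jM_j/\delta)}{\ln(3/2)} .
\]

Put $\psi(\alpha)=s(\alpha)\ln(eT/s(\alpha))$, which is nonincreasing in
$\alpha$. For every $r$, Lemma~\ref{lem:scales} now applies with
$b_j\le C(\psi(\gamma_j)+j+\ln(1/\delta))$ at active scales and $b_j=\infty$
elsewhere. An inactive $j\le J$ has $\min\{T,b_j\}=T=\psi(\gamma_j)$. The
scales $j>J$ contribute at most $2T\alpha_{J+1}\le2$. The bound follows from
\eqref{eq:integral}.

If $s(\alpha)\le\alpha^{-p}$ with $p>1$, the substitution $\alpha=vT^{-1/p}$
gives
\[
 \int_0^1\psi(\alpha)\,d\alpha\le
 T^{1-1/p}\left(1+\int_1^\infty v^{-p}\ln(ev^p)\,dv\right)=O_p(T^{1-1/p}).
 \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{A criterion for hardness}

Our classes have contexts $1,\dots,M$ and one further context $\bot$, on which
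every reward is zero.

\begin{lemma}\label{lem:hard}
Let $\R$ and $\Y$ be finite, and let $\Lambda>0$. Suppose there is a joint
distribution of $r\in\R$ and $y\in\Y^M$ such that:
\begin{enumerate}
\item each $(i,y_i)$ is optimal for $r$, and
$\sum_i\bigl(\max_ar(i,a)-\min_ar(i,a)\bigr)\le\Lambda$;
\item $\sum_i\E\,g_r(i,S_i,y_i)\ge\Lambda/2$ whenever each $S_i\in\Y^k$ is a
function of $(y_{i'})_{i'\ne i}$ and independent randomness.
\end{enumerate}
Then $\R$ is $(n,\Lambda)$-hard for every $n\ge M$.
\end{lemma}

\begin{proof}
Online, present each $(i,y_i)$ once and then use $\bot$. The second assumption
gives expected regret at least $\Lambda/2$.

For statistical learning, give each $(i,y_i)$ mass $p=1/(2n)$, and put the rest
on a fixed response at $\bot$. Context $i$ is missing from the sample with
probability $(1-p)^n\ge1/2$, independently of $(r,y)$. Conditionally on this,
the learner's list at $i$ has the form in the second assumption. Shortfalls are
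nonnegative, so the gap has mean at least $p\Lambda/4$. It also lies in
$[0,p\Lambda]$. Hence it exceeds $p\Lambda/8$ with probability at least $1/7$.

In each case, some fixed $(r,y)$ does at least as well as the average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof idea.}
The first part hides an independent response at each context. For the second,
rewards are points of an affine plane and contexts are lines. Two lines
determine a point, which keeps the Littlestone dimension constant. Yet the
hidden point lies on many of the lines, and on each of them the other
demonstrations leave its response uncertain.

\begin{proof}
\emph{Independent contexts.}
Let $\Y=[2k]$ and $\lambda_1,\dots,\lambda_M\in[0,1]$. For $u\in\Y^M$, put
$r_u(i,a)=\lambda_i\one\{a=u_i\}$. Draw $u$ uniformly and set $y=u$. A list
chosen without $u_i$ misses it with probability at least $1/2$. Thus
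Lemma~\ref{lem:hard} applies with $\Lambda=\sum_i\lambda_i$.

Follow the all-positive path in an $\alpha$-shattered tree. Each node uses a
context with $\lambda_i\ge\alpha$, and its positive branch determines $u_i$. No
context can therefore occur twice, and
$\sfat_\alpha(\R)\le|\{i:\lambda_i\ge\alpha\}|$.

Take $M=n$ and $\lambda_i=\frac12\sup\{\alpha:s(\alpha)\ge i\}$, with
$\sup\varnothing=0$. Then $\lambda_i\ge\alpha$ implies $i\le s(\alpha)$, and
$\sum_i\lambda_i=\frac12\int_0^1\min\{n,s(\alpha)\}\,d\alpha$. This proves (1).

\medskip\noindent\emph{The affine plane.}
Choose a power of two $b$ with $8k\le b<16k$. Let $\Y=[b]$, $L\ge1$, and
$q=b^L$. Fix $L$ distinct directions in $\mathbb F_q^2$. The contexts are the
$Lq$ lines in these directions. Partition each line into $b$ parts of equal
size, indexed by $\Y$. For each point $u$, define
\[
 r_u(\ell,a)=\begin{cases}
 0&\text{if $u$ lies on $\ell$ but outside part $a$},\\ 1&\text{otherwise}.
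 \end{cases}
\]

This class can be predicted online with at most three mistakes. Predict $1$
until the first mistake, which reveals a line $\ell$ through $u$. Then predict
$0$ at context $\ell$ and $1$ elsewhere. A further mistake at $\ell$ reveals the
part containing $u$, after which all labels at $\ell$ can be predicted
correctly. A mistake at another line determines $u$. Hence the Littlestone
dimension is at most three.

Draw $u$ uniformly. If $u\in\ell$, let $y_\ell$ name its part. On all other
lines, draw $y_\ell$ independently and uniformly. The first assumption of
Lemma~\ref{lem:hard} holds with $\Lambda=L$.

For the second, fix a line $\ell$. Let $Q$ be the uniform distribution of the
responses on all other lines. Call $v\in\ell$ \emph{compatible} if $r_v$ accepts
all those responses. This constrains the $L-1$ other lines through $v$, so it
has $Q$-probability $b^{1-L}$. No other line contains two points of $\ell$, so
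these events are independent under $Q$. Let $N_a$ count the compatible points
in part $a$. Each part has $b^{L-1}$ points, and therefore $\E_QN_a=1$ and
$\E_QN_a^2\le2$.

Given $u=v\in\ell$, the other responses have density
$b^{L-1}\one\{v\text{ is compatible}\}$ with respect to $Q$. View the list
$S_\ell$ as a set of at most $k$ parts. By Cauchy--Schwarz and Jensen's
inequality,
\[
 \Pr(y_\ell\in S_\ell\mid u\in\ell)
 =\frac{b^{L-1}}{q}\,\E_Q\sum_{a\in S_\ell}N_a
 \le\frac1b\sqrt{k\sum_{a\in[b]}\E_QN_a^2}
 \le\sqrt{\frac{2k}{b}}\le\frac12 .
\]
Since $\Pr(u\in\ell)=1/q$, the expected shortfall at $\ell$ is at least
$1/(2q)$. Summing over the $Lq$ lines gives $L/2$, as required.

\medskip\noindent\emph{Choosing the parameters.}
Let $L=\lfloor\log_{32k}(n/d)\rfloor$, and note that $32k\le k^6$. If $L=0$,
then $\log_k(n/d)<6$. In that case, $d$ independent contexts with $\lambda_i=1$
prove (2).

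Otherwise, take the product of $D=\lfloor d/3\rfloor$ copies of the plane class
on disjoint contexts, with independent hidden points and responses. Running the
predictor above in each copy shows that $\Ldim(\R)\le d$. The assumptions of
Lemma~\ref{lem:hard} hold with
\[
 M=DLb^L\le d(2b)^L\le n,\qquad \Lambda=DL\ge cd\,(1+\log_k(n/d)).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound is Corollary~\ref{cor:stat}(1). For the lower bound, apply
Theorem~\ref{thm:lower}(2) with
$n=\lfloor c'd(1+\log_k(1/\eps))/\eps\rfloor$, where $c'$ is a small universal
constant. For small $\eps$ we have $n/d\ge\eps^{-1/2}$, and hence
$\Lambda/(16n)\ge\eps$. Since $1/7>\delta$, more than $n$ demonstrations are
needed.

For the dependence on $\delta$, take one independent context with
$\lambda_1=1$ and give it mass $4\eps\le1/2$. It is missing from a sample of
size $n$ with probability at least $e^{-8\eps n}$. On that event, the gap lies
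in $[0,4\eps]$ and has mean at least $2\eps$, so it exceeds $\eps$ with
probability at least $1/3$. Thus $n\ge\ln(1/(3\delta))/(8\eps)$. The larger of
the two lower bounds is at least half their sum, and both use optimal
demonstrations.
\end{proof}

\end{document}
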